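\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Hydras: A Short Proof of the Lower Bound for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{hydra number} $h(G)$ of a graph $G$ is the least number of hyperarcs $u,v\to w$, with $uv$ an edge of $G$, that allow forward chaining to reach every vertex from every edge. Sloan, Stasi and Tur\'an proved that a tree $T$ other than a star satisfies $h(T)\ge |E(T)|+\lceil \ell(T)/2\rceil$, where $\ell(T)$ counts the vertices that become leaves when the leaves of $T$ are deleted. We give a short proof: these vertices fall into two classes, and each class has at most $h(T)-|E(T)|$ members. The same proof covers all graphs with at least three vertices and no isolated vertices.

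We also give brief proofs of their line graph upper bound and of their theorem that this bound can be off by a constant factor, and we show that complete binary trees of depth at least two attain the lower bound.
\end{abstract}

\maketitle

\section{Introduction}

We study how many hyperarcs are needed to make every edge of a graph reach all of its vertices. A \emph{hyperarc} $e\to z$ consists of a pair $e$ of vertices, its \emph{body}, and a vertex $z\notin e$, its \emph{head}. Given some hyperarcs and a set of marked vertices, \emph{forward chaining} repeatedly marks the head of any hyperarc whose body is already marked.

Let $G=(V,E)$ be a graph. We wish to assign heads to its edges so that forward chaining marks all of $V$, whichever edge it starts from. The least possible number of hyperarcs is the \emph{hydra number} $h(G)$, introduced by Sloan, Stasi and Tur\'an~\cite{SST}. Throughout, graphs are finite and simple, with \emph{at least three vertices and no isolated vertices}. Every edge then needs a head, so the \emph{excess} $h(G)-|E|$ is nonnegative. A graph of excess $0$ is \emph{single-headed}.

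\subsection{Background from propositional logic}
Read $u,v\to w$ as the Horn clause $\bar u\vee\bar v\vee w$. Then $h(G)$ is the least number of clauses in a Horn formula saying that, if both ends of some edge are true, then all variables are true \cite[Section~2.2]{SST}. Lower bounds for the hydra number are therefore lower bounds for the size of Horn formulas.

\subsection{Summary of results}
Our main subject is the lower bound for trees \cite[Theorem~6.2]{SST}, which we take as the main theorem of that paper. Let $G^-$ be $G$ with its leaves (vertices of degree one) deleted, and let $\ell(G)$ be the number of leaves of $G^-$. The theorem says that a tree $T$ other than a star has excess at least $\lceil\ell(T)/2\rceil$. An extension to graphs with $\ell(G)>1$ is stated in \cite[Corollary~6.3]{SST}. Theorem~\ref{thm:lower} contains both. Its proof uses only two immediate consequences of the definition, recorded in Section~\ref{sect:def}.

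The original proof first settles trees of diameter three with a proposition on cut-edges. It then injects the leaves of $T^-$ into the hyperarcs whose bodies have several heads. This takes three steps and five types of assignment, which must be checked against one another, and a last count converts the result into a bound on the excess. We instead set aside one hyperarc per edge at the outset, so that the remaining hyperarcs count the excess exactly. This choice divides the leaves of $G^-$ into two classes. One class is counted by the bodies of the remaining hyperarcs and the other by their heads. The two counts are independent, so they cannot conflict, and no tree needs separate treatment.

We also treat the other two general theorems of \cite{SST}. Section~\ref{sect:upper} proves the upper bound in terms of path covers of line graphs (Theorem~\ref{thm:upper}). There the construction is the original one, and only the presentation is shorter. Section~\ref{sect:gap} shows that this bound can be off by a constant factor (Theorem~\ref{thm:gap}), using a different family of graphs for which a parity argument replaces the case analysis. In Section~\ref{sect:special} we recover the description of trees of excess $0$ and $1$, and find the hydra number of complete binary trees of depth at least two (Theorem~\ref{thm:binary}). No proof relies on a cited result.

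\medskip
The closest earlier work is the proof in \cite{SST} itself. It already uses both parts of Proposition~\ref{prop:basic}, and the idea of asking how forward chaining enters and leaves the star at a leaf of $T^-$. Our contribution is the choice of one hyperarc per edge and the resulting split into two counts. The split is modeled on the easy half of a theorem of Eswaran and Tarjan~\cite{ET}: to make a digraph strongly connected, one must add an arc out of every sink and an arc into every source. Ku\v{c}era~\cite{K} proved that recognizing single-headed graphs is NP-complete and computed the hydra number for a subclass of trees. We have not seen the full text of \cite{K}, and in particular claim no priority for Theorem~\ref{thm:binary}.

\section{The hydra number}\label{sect:def}

In this section we fix the terminology. Edges are regarded as two-element sets. For a set $F$ of hyperarcs on $V$, let $cl_F(S)$ be the set of vertices marked by forward chaining from $S$.

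\begin{definition}[\cite{SST}]
The set $F$ \emph{represents} $G=(V,E)$ if $cl_F(e)=V$ for every $e\in E$, and $cl_F(e)=e$ for every other pair $e$ of vertices. The \emph{hydra number} $h(G)$ is the least size of such a set.
\end{definition}

The second condition just says that every body is an edge. We call $z$ a \emph{head of $e$} if $e\to z$ belongs to $F$. A hyperarc \emph{exits} a set $S$ if $S$ contains its body but not its head.

\begin{proposition}\label{prop:basic}
Let $F$ represent $G$.
\begin{enumerate}[(i)]
\item If $S\subsetneq V$ contains an edge, then some hyperarc of $F$ exits $S$.
\item Every edge $e$ has a head adjacent to an end of $e$, or two adjacent heads.
\end{enumerate}
\end{proposition}

\begin{proof}
If (i) failed, forward chaining from that edge would stay in $S$. If (ii) failed, $e$ would be the only edge inside the set $S$ formed by $e$ and its heads. Then no hyperarc would exit $S$, while $S\ne V$ because $G$ has another edge. This contradicts (i).
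\end{proof}

\section{The lower bound}\label{sect:lower}

We now prove the main theorem.

\begin{theorem}\label{thm:lower}
Let $G=(V,E)$ have at least three vertices and no isolated vertices. Then
\[h(G)\ge |E|+\lceil \ell(G)/2\rceil .\]
In particular, this holds for every tree that is not a star.
\end{theorem}

\begin{proof}
Let $F$ represent $G$. Using Proposition~\ref{prop:basic}(ii), choose a \emph{principal head} $s(e)$ for each edge $e$. Take a head adjacent to an end of $e$ if there is one. Otherwise, of two adjacent heads take the one of larger degree, breaking ties arbitrarily. Call the $|F|-|E|$ hyperarcs not of the form $e\to s(e)$ \emph{extra}.

Let $v$ be a leaf of $G^-$ and $u$ its neighbor in $G^-$. The other neighbors of $v$ form a nonempty set $L_v$ of leaves of $G$, and these sets are pairwise disjoint. Call $v$ \emph{inward} if $s(uv)\in L_v$, and \emph{outward} otherwise.

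\smallskip
\emph{If $v$ is inward, then $v$ is in the body of an extra hyperarc.}
The set $S=\{u,v\}\cup L_v$ is not $V$, since $u$ is not a leaf of $G$. So some hyperarc $e\to z$ exits $S$, and $e$ is either $uv$ or a pendant edge at $v$. If $z$ were the only head of $e$, it would lie in $S$: in the first case because $v$ is inward, in the second by Proposition~\ref{prop:basic}(ii). Hence $e$ is the body of an extra hyperarc.

\smallskip
\emph{If $v$ is outward, then $L_v$ contains the head of an extra hyperarc.}
The set $V\setminus L_v$ contains $uv$, so some hyperarc $e\to w$ exits it, with $w\in L_v$. Suppose that $w=s(e)$. Then $e\ne uv$ because $v$ is outward, and so $v\notin e$. But $v$ is the only neighbor of $w$ and has larger degree than $w$, so neither rule could have chosen $w$. Hence $e\to w$ is extra.

\smallskip
No edge joins two inward vertices $v,v'$, since its principal head would lie in both $L_v$ and $L_{v'}$. Thus there are at most $|F|-|E|$ inward vertices. As the sets $L_v$ are disjoint, there are also at most $|F|-|E|$ outward vertices. Therefore $\ell(G)\le 2(|F|-|E|)$.
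\end{proof}

\section{Line graphs and the upper bound}\label{sect:upper}

This section proves \cite[Theorem~4.2]{SST}. The \emph{line graph} $L(G)$ has the edges of $G$ as its vertices, two being adjacent when they meet. Let $p(G)$ be the least number of vertex-disjoint paths that cover the vertices of $L(G')$, where $G'$ ranges over the spanning subgraphs of $G$ without isolated vertices. A single vertex counts as a path.

\begin{theorem}\label{thm:upper}
Let $G=(V,E)$ have at least three vertices and no isolated vertices. Then $h(G)\le |E|+p(G)$. If $L(G')$ is Hamiltonian for some spanning subgraph $G'$ without isolated vertices, then $G$ is single-headed.
\end{theorem}

\begin{proof}
Let $G'$ be any spanning subgraph without isolated vertices, and order its edges cyclically. For an edge $e$ of $G'$ let $\sigma(e)$ be the next edge, and for any other $e\in E$ let $\sigma(e)$ be an edge of $G'$ that meets $e$. Give each $e$ the heads $\sigma(e)\setminus e$. Forward chaining from $e$ marks $\sigma(e),\sigma^2(e),\dots$, hence all edges of $G'$, hence $V$. So
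\begin{equation}\label{eq:cyclic}
h(G)\le |E|+\bigl|\{e\in E(G') : e\cap\sigma(e)=\emptyset\}\bigr|.
\end{equation}
The last term is at most $p(G)$ if the order concatenates the paths of an optimal cover, and is $0$ if it follows a Hamiltonian cycle of $L(G')$.
\end{proof}

\begin{remark}
The graph consisting of one edge has hydra number $0$ and satisfies the inequality trivially. Linking bodies in a cyclic order appears in \cite[Proposition~3.1]{SST}, and with heads $\sigma(e)\setminus e$ in \cite[Lemma~4]{BBCKM}.
\end{remark}

\section{Single-headed graphs with large $p(G)$}\label{sect:gap}

Next we prove \cite[Theorem~5.1]{SST}. The device of letting a spare edge point to a new leaf comes from \cite[Proposition~3.6]{SST}. The parity obstruction is the familiar one that prevents $K_{2,3}$ from having a spanning closed trail.

\begin{theorem}\label{thm:gap}
For every $k\ge1$ there is a connected single-headed graph $G_k$ with $9k$ edges and $k/2\le p(G_k)\le 9k$.
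\end{theorem}

\begin{proof}
Take $K_{2,3}$ with parts $\{r,c\}$ and $\{y_1,y_2,y_3\}$, and attach a leaf $z_j$ to each $y_j$. Let $G_k$ consist of $k$ copies of this graph that share the vertex $r$ and are otherwise disjoint.

Delete the vertex $z_3$ and the edge $cy_3$ from every copy. The lists
\[ry_3,\ ry_1,\ y_1z_1,\ y_1c,\ cy_2,\ y_2z_2,\ y_2r,\]
one for each copy, concatenate to a Hamiltonian cycle in the line graph of what remains. By Theorem~\ref{thm:upper}, that graph has a representation with one head per edge. Add $c,y_3\to z_3$ and $y_3,z_3\to r$ in every copy. The old edges now reach every vertex, and each new edge reaches an old edge $ry_3$. So $G_k$ is single-headed.

Now consider a path cover of $L(G')$, where $G'$ is a spanning subgraph of $G_k$ without isolated vertices. Suppose that no path ends at any of the nine edges of some copy. The edge $y_jz_j$ belongs to $G'$ and meets only $ry_j$ and $cy_j$, so $ry_j,\,y_jz_j,\,cy_j$ are consecutive on a path. The other neighbor of $cy_j$ on this path cannot be $ry_j$, so it is $cy_i$ for some $i\ne j$. This splits the three edges at $c$ into pairs, which is impossible. Thus every copy contains an end of a path, and $p(G_k)\ge k/2$. One-vertex paths give $p(G_k)\le 9k$.
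\end{proof}

\section{Special classes of trees}\label{sect:special}

We close with families of trees for which Theorem~\ref{thm:lower} is exact.

\subsection{Stars and caterpillars}
A tree $T$ with at least three vertices is a \emph{star} if $T^-$ is a single vertex, and a \emph{caterpillar} if $T^-$ is a path. The following is \cite[Theorem~6.1]{SST}.

\begin{corollary}\label{cor:cat}
A tree with at least three vertices has excess $0$ exactly when it is a star, and excess $1$ exactly when it is a caterpillar other than a star.
\end{corollary}

\begin{proof}
Any two edges of a star meet, so its excess is $0$ by \eqref{eq:cyclic}. For a caterpillar $T$, walk along $T^-$ and list the pendant edges at each vertex before the next edge of $T^-$. This gives a Hamiltonian path of $L(T)$, so the excess is at most $1$. Conversely, $\ell(T)\ge2$ unless $T$ is a star, and $\ell(T)\ge3$ unless $T$ is a caterpillar. Now apply Theorem~\ref{thm:lower}.
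\end{proof}

\subsection{Complete binary trees}
Let $B_d$ be the complete binary tree of depth $d$, with $2^d$ leaves. For $d\ge3$, \cite[Theorem~7.6]{SST} places $h(B_d)$ between $\frac98|E(B_d)|$ and $\frac{17}{15}|E(B_d)|+1$, and the authors ask for the gap to be closed.

\begin{theorem}\label{thm:binary}
For $d\ge2$ we have $h(B_d)=|E(B_d)|+2^{d-2}=9\cdot2^{d-2}-2$.
\end{theorem}

\begin{proof}
Since $\ell(B_d)=2^{d-1}$, Theorem~\ref{thm:lower} gives the lower bound. The tree $B_2$ is a caterpillar, so let $d\ge3$. Measure heights from the leaves, which have height $0$, and write $e_v$ for the edge from a non-root vertex $v$ to its parent.

Let $C$ be the forest formed by the edges $e_v$ for which $v$ has height at most $1$ or is a right child of height $2$. Its vertices are those of height at most $3$, and its components are $2^{d-2}$ caterpillars. As in Corollary~\ref{cor:cat}, one path covers the line graph of each component. So by Theorem~\ref{thm:upper} we can represent $C$ with at most $|E(C)|+2^{d-2}$ hyperarcs. Give every other edge $e_v$ a single head, namely
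\begin{itemize}
\item the right child of $v$, if $v$ is a right child;
\item the sibling of $v$, if $v$ is the left child of the root;
\item the grandparent of $v$, if $v$ is any other left child.
\end{itemize}

An edge of $C$ reaches all vertices of height at most $3$. Each higher vertex is the head of $e_v$ for a grandchild $v$ that is a left child, so by induction on height all vertices are reached. The edge of a right child outside $C$ leads down, through edges of right children, to an edge of $C$. The edge of a left child outside $C$ leads up until the edge of a right child is marked. So we have represented $B_d$ with excess at most $2^{d-2}$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BBCKM}
K.~B\'erczi, E.~Boros, O.~\v{C}epek, P.~Ku\v{c}era, and K.~Makino.
Approximating minimum representations of key Horn functions.
\emph{SIAM J. Comput.}, 51(1):116--138, 2022.
Numbering follows arXiv:1811.05160.

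\bibitem{ET}
K.~P. Eswaran and R.~E. Tarjan.
Augmentation problems.
\emph{SIAM J. Comput.}, 5(4):653--665, 1976.

\bibitem{K}
P.~Ku\v{c}era.
Hydras: Complexity on general graphs and a subclass of trees.
\emph{Theoret. Comput. Sci.}, 658:399--416, 2017.

\bibitem{SST}
R.~H. Sloan, D.~Stasi, and Gy.~Tur\'an.
Hydras: Directed hypergraphs and Horn formulas.
\emph{Theoret. Comput. Sci.}, 658:417--428, 2017.
Numbering follows arXiv:1504.07753.

\end{thebibliography}

\end{document}
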